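\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{Graph Matching from Extreme Vertices: Almost Linear Time and\\
Noise Beyond Otter's Threshold in the Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

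\begin{document}
\maketitle

\begin{abstract}
In the Gaussian Wigner model of graph matching, one observes an $n\times n$ GOE
matrix and a relabeled copy perturbed by noise of relative size $\sigma$, and
seeks the relabeling. Fan, Mao, Wu and Xu proved that a spectral method finds it
exactly when $\sigma\le c/\log n$. We give an algorithm that finds it exactly in
time $n^{1+o(1)}$ whenever $\sigma^2=o(\log\log\log n/\log\log n)$. The algorithm
reads only the diagonals and $n^{o(1)}$ rows, and its running time is optimal up
to the factor $n^{o(1)}$. Without the diagonals, time $n^{3/2+o(1)}$ suffices.

With other parameters the same algorithm handles constant noise. Write
$\rho^2=1/(1+\sigma^2)$ for the squared correlation. We obtain exact recovery in
nearly quadratic time for $\rho^2\ge 1/5$, and in nearly matrix multiplication
time for $\rho^2\ge1/6$. Both values are well below Otter's constant
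$0.338\ldots$, a range in which earlier algorithms have large exponents. For every
constant $\sigma\ge2$ the running time is $O(n^{1+\frac23\sigma^2\log\sigma^2})$.
\end{abstract}

\tableofcontents

\section{Introduction}

Two networks on the same population are often observed without a common labeling
of their vertices. Recovering that labeling from the edges is the \emph{graph
matching} problem. In the worst case it is a quadratic assignment problem and is
NP-hard. For random instances, the question is how much noise can be tolerated
within a given running time.

\subsection{Random weighted graph matching}

We work in the Gaussian Wigner model of \cite{DMWX,FMWX}. The two weighted
adjacency matrices satisfy $B_{\pi^*(i),\pi^*(j)}=A_{ij}+\sigma Z_{ij}$, where $A$
and $Z$ are independent GOE matrices and $\pi^*$ is an unknown permutation.
Matched entries have correlation $\rho=(1+\sigma^2)^{-1/2}$.

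The main theorem of Fan, Mao, Wu and Xu \cite[Theorem 2.1]{FMWX} says that their
spectral method GRAMPA recovers $\pi^*$ with probability $1-n^{-4}$ when
$\sigma\le c/\log n$. The method can be run with $O(\log^3n)$ matrix
multiplications. Other guarantees, for this model and for correlated
Erd\H{o}s--R\'enyi graphs, fall into three ranges.

\begin{itemize}
\item \emph{Vanishing noise.} Degree profiles \cite{DMWX} tolerate inverse
polylogarithmic noise. Mao, Rudelson and Tikhomirov \cite{MRT21} match
Erd\H{o}s--R\'enyi graphs at noise $(\log\log n)^{-C}$ in time $\widetilde O(n^2)$.

\item \emph{Constant correlation above Otter's threshold.} Sparse graphs with small
constant noise were matched in \cite{MRT23}. Mao, Wu, Xu and Yu \cite{MWXY} match
sparse and dense graphs whenever the squared correlation exceeds Otter's constant
$0.338\ldots$, which in our parametrization means $\sigma<1.398\ldots$. Their
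exponent diverges at the threshold. Cheng, Wang and Ying \cite{CWY} reach the same
threshold in time $n^{2+o(1)}$ for graphs of polylogarithmic average degree.

\item \emph{Any constant correlation.} Ding and Li \cite{DL} solve the Gaussian
model in time $n^{C(\sigma)}$, where $C(\sigma)$ is a high power of $1/\rho$.
Huang, Jiao, Li and Li \cite{HJLL} match dense random geometric graphs. In high
dimension, at edge correlation $\rho$, their algorithm takes time $n^{K+2+o(1)}$
with $K>\rho^{-4}$.
\end{itemize}

In the Gaussian model we improve on these guarantees in each of the three ranges.
Below, $\omega$ is the exponent of matrix multiplication and $\eps>0$ is arbitrary.

\begin{theorem*}[Informal statement]
In the Gaussian Wigner model, $\pi^*$ can be found exactly, with high probability,
within the following times.
\[
\begin{array}{l|l}
\text{noise} & \text{time}\\ \hline
\sigma^2=o(\log\log\log n/\log\log n) & n^{1+o(1)}\\
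\sigma\le 2 & O(n^{2+\eps})\\
\sigma\le\sqrt5 & O(n^{\omega+\eps})\\
\text{any constant }\sigma\ge2 & O(n^{1+\frac23\sigma^2\log\sigma^2})
\end{array}
\]
\end{theorem*}

The first line allows far more noise than \cite{FMWX}, in a time close to the
square root of the input size. We know of no earlier algorithm for this model that
runs in time $n^{2-\Omega(1)}$, even at $\sigma=c/\log n$. The third line raises
the tolerated noise from $c/\log n$ to $\sqrt5$ at essentially the cost of GRAMPA.

\subsection{A new matching method}\label{sec:method}

Let $a$ and $b$ be obtained from $A$ and $B$ by dividing each entry by its
standard deviation. Let $h_0,h_1,\dots$ be the Hermite polynomials, orthonormal
under $N(0,1)$. We describe a vertex by weighted subgraph counts taken relative to
a tuple $\bs=(s_1,\dots,s_K)$ of distinct vertices, called \emph{anchors}. The
value $K=0$ is allowed.

A \emph{pattern} $H$ is a connected simple graph with a root $o$, an integer label
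$\beta_{pq}\ge1$ on each edge $pq$, and integer labels
$\alpha_{p,0},\dots,\alpha_{p,K}\ge0$ on each vertex $p$. Its \emph{degree} $\ell$
is the sum of all labels, so its number of vertices satisfies $|H|\le\ell+1$.
Isomorphisms must preserve the root and the labels, and $\aut(H)$ is the number of
automorphisms. For an injection $\phi:V(H)\to[n]\setminus\bs$, put
\[
P^a_{H,\bs}(\phi)=\prod_{pq\in E(H)}h_{\beta_{pq}}(a_{\phi(p)\phi(q)})
\prod_{p\in V(H)}\Big[h_{\alpha_{p,0}}(a_{\phi(p)\phi(p)})
\prod_{r=1}^K h_{\alpha_{p,r}}(a_{s_r\phi(p)})\Big].
\]
Split $[n]$ into $\lceil\log n\rceil$ blocks whose sizes differ by at most one.
Given $u\notin\bs$, call $\phi$ \emph{admissible} if $u$ and the vertices
$\phi(p)$ lie in pairwise different blocks. Fix a family $\cH$ of $d$
nonisomorphic patterns of the same degree $\ell$. The \emph{signature}
$\Phi^a(\bs,u)\in\R^{\cH}$ has coordinates
\begin{equation}\label{eq:sig}
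\Phi^a_H(\bs,u)=\frac{1}{\sqrt{n^{|H|}\aut(H)}}
\sum_{\phi\text{ admissible}}a_{u\phi(o)}\,P^a_{H,\bs}(\phi).
\end{equation}
Define $\Phi^b$ in the same way. Each pair of anchor tuples gives a similarity
matrix
\begin{equation}\label{eq:X}
X^{\bs,\bt}_{uv}=\langle\Phi^a(\bs,u),\Phi^b(\bt,v)\rangle,
\qquad u\notin\bs,\quad v\notin\bt.
\end{equation}
Algorithm~\ref{alg} evaluates these matrices only at vertices with extreme
diagonal entries.

\begin{algorithm}[ht]
\caption{Matching from extreme vertices}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A$, $B$, $\sigma$, $K$, and a family $\cH$ of $d$ patterns of degree $\ell$.
\STATE With $\tau=\sqrt{(1+\rho)/2}\,(\sqrt{2\log n}-2)$, form the four lists
\[S^\pm=\{u:\pm a_{uu}\ge\tau\},\qquad T^\pm=\{v:\pm b_{vv}\ge\tau\}.\]
\STATE Compute $\Phi^a(\bs,u)$ for all anchor tuples $\bs$ from $S^+$ and all
$u\in S^-$. Compute $\Phi^b(\bt,v)$ for all anchor tuples $\bt$ from $T^+$ and all
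$v\in T^-$.
\STATE Let $\cR$ be the set of $(u,v)\in S^-\times T^-$ for which some such
$\bs,\bt$ give $X^{\bs,\bt}_{uv}\ge d\rho^{\ell+1}/2$.
\STATE For each $i$, output as $\hat\pi(i)$ the vertex $j$ that minimizes
\[\Delta(i,j)=|\cR|^{-1}\,\big|\{(u,v)\in\cR:\sgn a_{iu}\ne\sgn b_{jv}\}\big|.\]
\end{algorithmic}
\end{algorithm}

Two features account for the speed of the algorithm.

\paragraph{Anchors are cheap.}
The lists have size about $n^{(1-\rho)/2}$ and still contain many matched pairs.
Since signatures are computed separately in the two graphs, an anchor multiplies
their cost by $n^{(1-\rho)/2}$, whereas guessing the image of a fixed vertex costs
a factor $n$. As $\sigma\to0$, a growing number of anchors costs only $n^{o(1)}$.
Patterns with one vertex are then numerous enough, and their signatures involve
only $K+1$ rows.

\paragraph{Wrong anchors do little harm.}
We show that incorrect guesses $(\bs,\bt)$, taken all together, put at most
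$\log^2n$ false pairs into $\cR$. Thus no guess has to be extended to a
permutation and tested.

\subsection{Connections to earlier methods}

Matching by subgraph counts is due to Barak et al.\ \cite{BCLSS} and was developed
in \cite{MWXY}. Enumeration of a constant number of seeds is used in \cite{DL}.
The closest construction to \eqref{eq:sig} is that of \cite{HJLL}, who count paths
of length $\Theta(\log\log n)$ attached to guessed seeds and bound the score as a
bilinear form after conditioning. Our Lemma~\ref{lem:dom} follows the same
principle, for general Hermite-labeled patterns, for a growing number of anchors,
and uniformly over incorrect anchors.

For the planted clique problem, Kunisky and Mao \cite{KM} use square matrix
multiplication to count graphs of treewidth two, and rectangular multiplication to
count trees for many seed sets at once. We use both devices. Taking seeds among
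vertices with an extreme statistic, namely the degree, appears in \cite{DMWX}. Our
blocks are a deterministic form of color coding \cite{AYZ}, and the fast version
of Step 4 is the bit sampling of Indyk and Motwani \cite{IM}. The new ingredients
are the two features above and the pattern counts that turn them into running
times.

\subsection{Notation}

Logarithms are natural. We write $[n]=\{1,\dots,n\}$, $\lambda=\log\log n$ and
$\Lambda=\sqrt{\log n}$, and always take $n$ large. The symbol $\|\cdot\|$ denotes
the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. An event has
\emph{overwhelming probability} if, for each fixed $D$, it fails with probability
at most $n^{-D}$ for large $n$. Arithmetic operations, comparisons, access to a
matrix entry, and sampling a uniform or Gaussian variable have unit cost.

\section{Main results}

\subsection{Gaussian Wigner model}

A GOE matrix is symmetric, with independent $N(0,1/n)$ entries above the diagonal
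and independent $N(0,2/n)$ entries on it. As in \cite{FMWX}, let
\begin{equation}\label{eq:model}
B_{\pi^*(i),\pi^*(j)}=A_{ij}+\sigma Z_{ij},\qquad i,j\in[n],
\end{equation}
where $A,Z$ are independent GOE matrices and $\pi^*$ is any fixed permutation. The
pairs $(a_{ij},b_{\pi^*(i)\pi^*(j)})$, $i\le j$, are then independent standard
bivariate normal with correlation $\rho=(1+\sigma^2)^{-1/2}$.

\begin{theorem}\label{thm:main}
In the model \eqref{eq:model}, suppose that $\sigma\le\bar\sigma$ for a known
$\bar\sigma$, and fix $\eps>0$. There is a randomized algorithm that returns
$\pi^*$ with overwhelming probability and runs in time
\begin{enumerate}[(a)]
\item $n^{1+o(1)}$, if $\bar\sigma^2=o(\log\log\log n/\log\log n)$;
\item $O(n^{2+\eps})$, if $\bar\sigma=2$;
\item $O(n^{\omega+\eps})$, if $\bar\sigma=\sqrt5$;
\item $O(n^{1+\frac23\bar\sigma^2\log\bar\sigma^2})$, if $\bar\sigma\ge2$ is any constant.
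\end{enumerate}
\end{theorem}

Writing down $\pi^*$ takes $n$ steps, so the exponent in (a) is optimal. Part (c)
uses no anchors. In that case we obtain the same diagonal dominance that
\cite{FMWX} proves for GRAMPA.

\begin{corollary}\label{cor}
If $\sigma\le\sqrt5$ is known, one can compute deterministically in time
$O(n^{\omega+\eps})$ a matrix $X$ that, with overwhelming probability, satisfies
\[\min_i X_{i,\pi^*(i)}>\max_{i,j:\,j\ne\pi^*(i)}X_{ij}.\]
\end{corollary}

\subsection{Proof outline for Theorem~\ref{thm:main}}\label{sec:outline}

Appendix~\ref{app:noise} reduces the theorem to the case $\sigma=\bar\sigma>0$.
So assume that $\sigma$ is known and bounded. In the analysis we relabel $B$ so
that $\pi^*$ is the identity. After relabeling, the two matrices use two different
fixed partitions into blocks.

Call the family $\cH$ \emph{rich} if
\begin{equation}\label{eq:rich}
K\le\lambda,\qquad 1\le\ell\le\lambda^2,\qquad d\le e^{\lambda^2},\qquad
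d\rho^{2\ell+2}\ge\log^6n.
\end{equation}
The last condition says that the signal $d\rho^{\ell+1}$ in \eqref{eq:X} is at
least $\log^3n$ times the noise scale $\sqrt d$. The proof rests on five lemmas.
The first three show that the algorithm is correct.

\begin{lemma}\label{lem:dom}
Let $\cH$ be rich. With overwhelming probability, the following hold for all
anchor tuples $\bs,\bt$ from $[n]$ and all $u\notin\bs$, $v\notin\bt$.
\begin{enumerate}[(i)]
\item $X^{\bs,\bs}_{uu}\ge\frac34d\rho^{\ell+1}$.
\item If $u\ne v$, then $|X^{\bs,\bt}_{uv}|\le\frac14d\rho^{\ell+1}$, unless both
$u\in\bt$ and $v\in\bs$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:lists}
With overwhelming probability, each of the four lists has size at most
$N:=n^{(1-\rho)/2}e^{4\Lambda}$, and
\[e^{\Lambda}\le|S^\pm\cap T^\pm|\le e^{4\Lambda},\qquad |S^\pm\cap T^\mp|\le\log n.\]
\end{lemma}

\begin{lemma}\label{lem:round}
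With overwhelming probability the following holds. If $\cR$ consists of all
$(u,u)$ with $u\in S^-\cap T^-$ and at most $\log^2n$ other pairs, then Step 4
returns the identity, in time $n^{2+o(1)}$. If $\sigma\to0$, a randomized
implementation does so in time $n^{1+o(1)}$.
\end{lemma}

The other two lemmas bound the cost of the signatures and supply rich families.

\begin{lemma}\label{lem:cost}
Let $\cH$ be rich and consist of patterns of treewidth at most $k$, with $k$ fixed.
\begin{enumerate}[(i)]
\item If $k=0$, one signature can be computed in time $n^{1+o(1)}$.
\item If $k\ge1$, the signatures of all vertices for one anchor tuple can be
computed in time $n^{k+1+o(1)}$. If $k=2$, time $O(n^{\omega+\eps})$ suffices.
\item If $k=1$, the signatures of all vertices for up to $n^{0.29}$ anchor tuples
can be computed in total time $O(n^{2+\eps})$.
\end{enumerate}
\end{lemma}

For fixed $k\ge1$ and $K\ge0$, let $c_\ell$ be the number of isomorphism classes
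of patterns of degree $\ell$ and treewidth at most $k$. Let $x_{k,K}$ be the
radius of convergence of $\sum_\ell c_\ell x^\ell$.

\begin{lemma}\label{lem:count}
If $\rho$ is constant and $\rho^2>x_{k,K}$, then a rich family of treewidth at
most $k$ can be listed in time $n^{o(1)}$. Moreover:
\begin{enumerate}[(i)]
\item $\rho^2>x_{k,K}$ whenever $e\sigma^{-2}(1+\sigma^{-2})^{k+K}>1$;
\item $x_{2,0}<1/6$;
\item $x_{1,0}>1/5$.
\end{enumerate}
\end{lemma}

Part (iii) is not needed for the theorem. It shows that without anchors no family
of trees is rich at $\sigma=2$, even with Hermite labels.

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}]
Let $\cH$ be rich and assume the conclusions of
Lemmas~\ref{lem:dom}--\ref{lem:round}. Since $|S^+\cap T^+|\ge K$, Step 3 examines
some pair with $\bs=\bt$. Hence $\cR$ contains $(u,u)$ for every
$u\in S^-\cap T^-$. By Lemma~\ref{lem:dom}(ii), any other $(u,v)\in\cR$ has
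$u\in S^-\cap T^+$ and $v\in T^-\cap S^+$. There are at most $\log^2n$ such pairs,
so the output is correct.

Step 1 takes time $O(n)$ and Step 3 takes time $N^{2K+2}n^{o(1)}$. We now choose
$\cH$ in each case. The algorithm is stopped if it exceeds the claimed time.

(a) Here $\sigma^2=o(\log\lambda/\lambda)$. Put $q=\lceil\sqrt\lambda\rceil$,
$K=1+\lceil14\lambda/\log\lambda\rceil$ and $\ell=qK$. Take the one-vertex
patterns with $\alpha_{o,0}=0$, with $\alpha_{o,1},\dots,\alpha_{o,K-1}\in[q]$
arbitrary, and with $\alpha_{o,K}$ chosen to make the degree $\ell$. Then
$d=q^{K-1}$ lies between $\log^7n$ and $e^{O(\lambda)}$, and
\[\rho^{2\ell+2}\ge e^{-\sigma^2(\ell+1)}=e^{-o(\sqrt\lambda)}\ge1/\log n.\]
So $\cH$ is rich. Since $1-\rho\le\sigma^2$ and $K\sigma^2\to0$,
\[N^{2K+2}=\exp\big(O(K\sigma^2\log n+K\Lambda)\big)=n^{o(1)}.\]
Thus only $n^{o(1)}$ signatures are needed. Lemmas~\ref{lem:cost}(i) and
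\ref{lem:round} give total time $n^{1+o(1)}$.

(b) Take $k=K=1$. Lemma~\ref{lem:count}(i) applies because $25e/64>1$. Here
$\rho=1/\sqrt5$, so $N\le n^{0.28}$. Step 2 costs $O(n^{2+\eps})$ by
Lemma~\ref{lem:cost}(iii), and Step 3 costs at most $n^{1.12+o(1)}$.

(c) Take $k=2$ and $K=0$, and use Lemmas~\ref{lem:count}(ii) and
\ref{lem:cost}(ii). This family remains rich for all $\sigma\le\sqrt5$. When
$K=0$ the exception in Lemma~\ref{lem:dom}(ii) cannot occur, and the full matrix
\eqref{eq:X} is obtained from the signatures in time $O(n^2d)$. This proves
Corollary~\ref{cor} as well.

(d) Let $r$ be the least integer with $e\sigma^{-2}(1+\sigma^{-2})^r>1$. Then
$r\ge2$. Using $\log(1+\sigma^{-2})\ge1/(1+\sigma^2)$ and
$\log\sigma^2\le\sigma^2-1$, we get
\[r\le1+(1+\sigma^2)(\log\sigma^2-1)\le\sigma^2\log\sigma^2-1.\]
Take $k=\lceil r/3\rceil$ and $K=r-k$. As $N\le\sqrt n$, Steps 2, 3 and 4 have
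exponents at most $K/2+k+1$, $K+1$ and $2$, up to $o(1)$. Each of these is at most
$\frac23r+\frac43\le\frac23\sigma^2\log\sigma^2+\frac23$.
\end{proof}

\subsection{Gaussian model without the diagonal}

Algorithm~\ref{alg} builds its lists from the diagonal entries, which are part of
the model \eqref{eq:model}. Sublinear time is possible without them.

\begin{theorem}\label{thm:nodiag}
Under the assumption of Theorem~\ref{thm:main}(a), the permutation $\pi^*$ can be
recovered with overwhelming probability in time $n^{3/2+o(1)}$ from the
off-diagonal entries of $A$ and $B$.
\end{theorem}

\section{Proofs}

Sections~\ref{sec:dom}--\ref{sec:count} prove the five lemmas in order, and
Section~\ref{sec:nodiag} proves Theorem~\ref{thm:nodiag}. The concentration
inequalities we use are stated in Appendix~\ref{app:conc}.

\subsection{Diagonal dominance of the similarity matrices}\label{sec:dom}

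By \eqref{eq:rich}, the quantities $d$, $\rho^{-\ell}$, $\ell^{O(\ell)}$ and
$(\log n)^{O(\ell)}$ are all $n^{o(1)}$. In this subsection, call an event
\emph{likely} if it fails with probability at most $n^{o(1)}e^{-\log^2n}$,
uniformly in the vertices involved. There are at most
$n^{2K+2}=e^{o(\log^2n)}$ choices of $(\bs,\bt,u,v)$. It therefore suffices to
show that the claims of Lemma~\ref{lem:dom} are likely for each fixed choice.

Define $F\in\R^{n\times d}$ by
\[F_{iH}=\frac1{\sqrt{n^{|H|-1}\aut(H)}}
\sum_{\phi\text{ admissible},\ \phi(o)=i}P^a_{H,\bs}(\phi).\]
Let $G$ be the same matrix for $b$, with the same $\bs$ and $u$. Writing $a_u$ and
$b_u$ for the $u$-th rows of $a$ and $b$, viewed as column vectors, we have
\begin{equation}\label{eq:linear}
\Phi^a(\bs,u)=F^\top a_u/\sqrt n,\qquad \Phi^b(\bs,u)=G^\top b_u/\sqrt n.
\end{equation}
Let $\cF_u$ be generated by the entries of $a$ and $b$ outside row and column $u$.
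Then $F$ and $G$ are $\cF_u$-measurable, and $(a_u,b_u)$ is independent of $\cF_u$.

\subsubsection{Estimates for the Gram matrices}

\begin{lemma}\label{lem:gram}
It is likely that $\|F\|^2\le2n$, $\|G\|^2\le2n$ and
$\Tr(F^\top G)\ge0.9\,nd\rho^\ell$.
\end{lemma}

\begin{proof}
Fix $H,H'\in\cH$ and put $m=|H|+|H'|$. The $(H,H')$ entry of $F^\top G/n$ is
\[Y=\frac{1}{\sqrt{n^m\aut(H)\aut(H')}}
\sum_{\phi(o)=\phi'(o)}P^a_{H,\bs}(\phi)\,P^b_{H',\bs}(\phi'),\]
where $\phi$ and $\phi'$ are admissible for the blocks of $a$ and $b$ respectively.

\emph{Mean.} Each $P$ is a product of Hermite polynomials in distinct entries. A
term therefore has mean $\rho^\ell$ if its two factors have the same degree in
every entry, and mean zero otherwise. Every vertex of a pattern has an incident
edge or a positive label, so these degrees determine the image of the pattern with
its labels. Hence they agree exactly when $H=H'$ and the two maps differ by an
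automorphism. Admissibility depends only on the image. It follows that $\E Y=0$
for $H\ne H'$, while for $H=H'$,
\[\E Y=\rho^\ell\,n^{-|H|}\,|\{\phi\text{ admissible for both partitions}\}|.\]
A uniform map $V(H)\to[n]$ hits an anchor or violates a block condition with
probability $O(\ell K/n+\ell^2/\log n)=o(1)$. So in this case
$(1-o(1))\rho^\ell\le\E Y\le\rho^\ell$.

\emph{Variance.} We have $\Var Y\le n^{-m}\sum|\Cov(P_1P_2,P_3P_4)|$. The sum runs
over maps $\phi_1,\phi_3$ of $H$ and $\phi_2,\phi_4$ of $H'$ with
$\phi_1(o)=\phi_2(o)$ and $\phi_3(o)=\phi_4(o)$, and $P_r$ is the factor belonging
to $\phi_r$. By H\"older's inequality and \eqref{eq:hyper}, each covariance is at
most $\prod_r\|P_r\|_4\le9^\ell$ in absolute value.

Consider a nonzero covariance. Say that $P_r$ \emph{uses} the position $\{i,j\}$
if it has positive degree in $a_{ij}$ or $b_{ij}$. No position is used by exactly
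one factor, since integrating out that position would give both
$\E[P_1P_2P_3P_4]=0$ and $\E[P_1P_2]\E[P_3P_4]=0$. Consequently every vertex in
the union of the four images lies in at least two of them. The sizes of the images
sum to $2m$, so the union has at most $m$ vertices.

Suppose that it has exactly $m$. Then each of its vertices lies in exactly two
images. The vertex $\phi_1(o)$ lies in the first two. If a vertex lies in the
first two images only, then a pattern edge at that vertex used by one of
$P_1,P_2$ must be used by the other. Its second endpoint therefore also lies in
the first two images only. By connectivity, the first two images are disjoint from
the last two. Every used position has an endpoint in the corresponding image, so
$P_1P_2$ and $P_3P_4$ are independent. This is a contradiction.

Thus the union has at most $m-1$ vertices, which leaves at most $n^{m-1}m^{2m}$
quadruples. We conclude that $\Var Y\le n^{-1+o(1)}$.

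\emph{Concentration.} The polynomial $Y$ has degree at most $2\ell$. By
\eqref{eq:tail}, it is likely that $|Y-\E Y|\le n^{-1/3}$ for all $H,H'$. This
gives the bound on the trace. The same argument with $b=a$ and $\rho=1$ shows that
$F^\top F/n$ is entrywise within $n^{-1/3}$ of a diagonal matrix with entries in
$[0,1]$. Hence $\|F\|^2/n\le1+dn^{-1/3}\le2$, and likewise for $G$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:dom}}

\paragraph{Matched pairs.}
By \eqref{eq:linear}, $X^{\bs,\bs}_{uu}=a_u^\top Mb_u$ with $M=FG^\top/n$.
Condition on $\cF_u$ and assume the bounds of Lemma~\ref{lem:gram}. Since $M$ has
rank at most $d$, we have $\|M\|_F\le2\sqrt d$. The bilinear form has mean
$\rho\Tr M\ge0.9\,d\rho^{\ell+1}$ and variance
$\|M\|_F^2+\rho^2\Tr(M^2)\le8d$. By \eqref{eq:tail}, it is likely to be within
$O(\sqrt d\log^2n)$ of its mean. As $d\rho^{\ell+1}\ge\sqrt d\log^3n$, this proves
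(i).

\paragraph{Unmatched pairs.}
By symmetry between $a$ and $b$, assume that $u\notin\bt$. Write
$\Phi=\Phi^a(\bs,u)$ and $\Psi=\Phi^b(\bt,v)$. Given $\cF_u$, the vector $\Phi$ is
centered Gaussian with covariance $F^\top F/n$. By Lemma~\ref{lem:gram}, for any
$\cF_u$-measurable vector $z$ it is likely that
\begin{equation}\label{eq:gauss}
|\langle\Phi,z\rangle|\le2\|z\|\log n.
\end{equation}
Taking coordinate vectors shows that $\|\Phi\|\le2\sqrt d\log n$ is likely. The
same holds for $\Psi$.

Let $\Psi'$ be obtained from $\Psi$ by omitting from \eqref{eq:sig} the maps whose
image contains $u$. Because $u\ne v$ and $u\notin\bt$, the vector $\Psi'$ is
$\cF_u$-measurable. The summands in \eqref{eq:sig} have second moment one, and two
of them are orthogonal unless the maps differ by an automorphism. At most
$|H|n^{|H|-1}$ maps are omitted, so
\[\E(\Psi_H-\Psi'_H)^2\le|H|/n.\]
By \eqref{eq:tail}, it is likely that $\|\Psi-\Psi'\|\le n^{-1/3}$. Applying
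\eqref{eq:gauss} to $z=\Psi'$ gives
\[|X^{\bs,\bt}_{uv}|\le2\|\Psi'\|\log n+\|\Phi\|\,\|\Psi-\Psi'\|
\le5\sqrt d\log^2n\le\tfrac14d\rho^{\ell+1}.\]
This proves (ii).\qed

\subsection{The lists of extreme vertices}

\begin{proof}[Proof of Lemma~\ref{lem:lists}]
Put $\xi=\sqrt{2\log n}-2$ and $\kappa_\pm=\sqrt{(1\pm\rho)/2}$. Then
$\tau=\kappa_+\xi$ and $e^{-\xi^2/2}\le n^{-1}e^{3\Lambda}$. For a fixed vertex
write
\[a_{uu}=\kappa_+g+\kappa_-g',\qquad b_{uu}=\kappa_+g-\kappa_-g',\]
with $g,g'$ independent standard normal. Gaussian tail bounds give
\begin{align*}
\p\{u\in S^+\}&\le e^{-\kappa_+^2\xi^2/2}\le n^{-(1+\rho)/2}e^{3\Lambda},\\
\p\{u\in S^+\cap T^+\}&\le\p\{g\ge\xi\}\le n^{-1}e^{3\Lambda},\\
\p\{u\in S^+\cap T^+\}&\ge\p\{g\ge\xi+1,\ |g'|\le1\}
\ge\frac{c\,e^{\sqrt2\Lambda}}{n\Lambda}\ge3n^{-1}e^{\Lambda},\\
\p\{u\in S^+\cap T^-\}&\le\p\{\kappa_-g'\ge\kappa_+\xi\}
\le e^{-(1+2\rho)\xi^2/2}\le n^{-1-\rho},
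\end{align*}
where $c>0$ is absolute. The remaining lists and intersections are symmetric to
these. The events are independent across $u$, so the lemma follows from
Lemma~\ref{lem:binom}.
\end{proof}

\subsection{Rounding to a permutation}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Condition on the diagonals, assumed to satisfy Lemma~\ref{lem:lists}, and put
$W=S^-\cap T^-$. Fix $i$ and $j$. The events $\{\sgn a_{iu}\ne\sgn b_{ju}\}$ for
$u\in W\setminus\{i,j\}$ are independent. Each has probability
$\theta=\arccos(\rho)/\pi$ if $i=j$, and probability $1/2$ otherwise. These events
account for all but at most $2+\log^2n$ of the terms in $\Delta(i,j)$, and
$|W|\ge e^\Lambda$. By Hoeffding's inequality, with overwhelming probability,
\begin{equation}\label{eq:ham}
\Delta(i,i)\le\theta+\frac1{\log n},\qquad
\Delta(i,j)\ge\frac12-\frac1{\log n}\qquad\text{for all }i\ne j,
\end{equation}
simultaneously for all sets $\cR$ of the stated form. Since $\theta$ is bounded
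away from $1/2$, Step 4 returns the identity. As $|\cR|=n^{o(1)}$, computing all
distances takes time $n^{2+o(1)}$.

Now let $\sigma\to0$, so that $\theta\to0$, and assume \eqref{eq:ham}. Put
$L=\lceil\log_2n\rceil$ and $\zeta=(1-\theta-1/\log n)^L=n^{-o(1)}$. In one round,
draw $L$ pairs $(u,v)$ from $\cR$, uniformly and independently. Give each vertex
$i$ of the first graph the key formed by the $L$ signs of $a_{iu}$. Give each
vertex $j$ of the second graph the key formed by the signs of $b_{jv}$. Sort the
keys. If at most $\zeta^{-1}\log n$ vertices $j$ share the key of $i$, compute
$\Delta(i,j)$ for each of them, and set $\hat\pi(i)=j$ if $\Delta(i,j)<1/4$.

A round takes time $n^{1+o(1)}$ and never makes a wrong assignment. The two copies
of $i$ receive the same key with probability at least $\zeta$. Any other $j$
shares the key of $i$ with probability at most $(1/2+1/\log n)^L=O(1/n)$. By
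Markov's inequality, the round assigns $i$ with probability at least
$\zeta-O(\zeta/\log n)\ge\zeta/2$. After $\lceil\zeta^{-1}\log^2n\rceil$ rounds,
all vertices are assigned with overwhelming probability.
\end{proof}

\subsection{Computing the signatures}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
If $k=0$, each pattern has one vertex and \eqref{eq:sig} has at most $n$ terms.
This proves (i).

Let $k\ge1$. Split \eqref{eq:sig} according to the distinct blocks that contain
$u$ and the vertices $\phi(p)$. There are at most
$\lceil\log n\rceil^{\ell+2}=n^{o(1)}$ cases, and in each of them injectivity is
automatic. The sum then runs freely over the variables $\phi(p)\in[n]$, with one
factor for each edge and one for each vertex. The vertex factors enforce the
blocks and exclude the anchors.

A graph of treewidth at most $k$ has an elimination order, ending at any
prescribed vertex, in which each vertex has at most $k$ neighbors when it is
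eliminated. Such an order ending at $o$, and the number $\aut(H)$, can be found by
exhaustive search in time $n^{o(1)}$. Sum out the variables in this order. Each
step replaces the factors containing one variable by a table in at most $k$
variables, at cost $n^{k+1+o(1)}$. What remains is a vector indexed by $\phi(o)$,
which we multiply by $a$. For $k=2$, each step consists of entrywise products and
at most one product of $n\times n$ matrices. This proves (ii).

For $k=1$, each step multiplies a vector by a matrix $(h_\beta(a_{ij}))_{i,j}$
that does not depend on $\bs$. For all tuples together, this is one product of an
$n\times n$ matrix with a matrix of at most $n^{0.29}$ columns. Coppersmith
\cite{Cop} proved that a matrix product of dimensions $(n,n^{0.294},n)$ takes
$O(n^{2+\eps})$ operations for every $\eps>0$. This exponent is invariant under
permuting the three dimensions, which proves (iii).
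\end{proof}

\subsection{Counting patterns}\label{sec:count}

We now prove Lemma~\ref{lem:count}.

\paragraph{Constructing a rich family.}
If $\rho^2>x_{k,K}$, there is a fixed $\ell_0\ge1$ with
$\gamma:=c_{\ell_0}\rho^{2\ell_0+2}>1$. Let $j=\lceil6\lambda/\log\gamma\rceil$.
Given a sequence of $j$ patterns counted by $c_{\ell_0}$, join consecutive roots
by edges of label $1$, and keep the first root. The result has treewidth at most
$k$ and degree $\ell=j(\ell_0+1)-1$.

Different sequences give nonisomorphic patterns. Indeed, the first joining edge is
the only bridge at the root whose far side has degree at least $\ell_0$. Deleting
it identifies the first pattern, and we continue by induction. So
$d=c_{\ell_0}^j=e^{O(\lambda)}$ and $d\rho^{2\ell+2}=\gamma^j\ge\log^6n$, and the
family is rich.

\paragraph{Reduction to graphs on numbered vertices.}
For $0<x<1$ put $y=x/(1-x)$ and $w=(1+y)^{K+1}$. The value $x=\rho^2$ corresponds
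to $y=\sigma^{-2}$. Summing $x^\ell$ over the labels gives weight $y$ to each edge
and weight $w$ to each vertex. An isomorphism class with $m$ vertices has at most
$m!$ representatives on $[m]$. Hence
\begin{equation}\label{eq:egf}
\sum_\ell c_\ell x^\ell\ \ge\ \sum_{m\ge1}\frac{w^m}{m!}\sum_{J}y^{|E(J)|},
\end{equation}
where $J$ runs over connected rooted graphs on $[m]$ of treewidth at most $k$.
Since $m\le\ell+1$, the inequality remains true with a factor $\ell+1$ inserted on
the left and a factor $m$ on the right.

\paragraph{Part (i).}
On $m+k-1$ vertices, choose an ordered list of $k-1$ hubs and a rooted tree on the
other $m$ vertices. Add the path that starts at the root and visits the hubs in
order. Then join each nonroot tree vertex to an arbitrary set of hubs. Deleting
the hubs leaves a tree, so the treewidth is at most $k$. A given rooted graph
arises at most $(m+k)^k$ times. By Cayley's formula, the contribution to
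\eqref{eq:egf} is at least
\[(m+k)^{-k}\,\frac{m^{m-1}}{m!}\,w^{m+k-1}y^{m+k-2}(1+y)^{(k-1)(m-1)}.\]
The $m$-th root of this quantity tends to $ey(1+y)^{k+K}$. If the limit exceeds
$1$ at $y=\sigma^{-2}$, it does so for slightly smaller $y$. Thus
$x_{k,K}<\rho^2$.

\paragraph{Part (ii).}
Let $K=0$ and take $y<1/5$ sufficiently close to $1/5$, so that $x<1/6$. The total
weight $z=\sum_m m^{m-1}w^my^{m-1}/m!$ of rooted trees is finite and satisfies
$ze^{-yz}=w=1+y$. The function $t\mapsto te^{-yt}$ increases on $[0,5/3]$, and
$\frac53e^{-1/3}<1.195<\frac65$. Therefore $z>5/3$.

A \emph{network} is a simple graph with two ordered poles, built from single edges
by series and parallel composition. Give a network with internal vertex set $[m]$
and $f$ edges the weight $z^my^f/m!$. Let $\mathsf D$ be the total weight of all
networks and $\mathsf S$ that of the series networks. A network is, in a unique
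way, a nonempty parallel composition of series networks and at most one edge. A
series network splits at its first cut vertex into a nonseries network and an
arbitrary network. If $\mathsf D<\infty$, this gives the classical equations (see
\cite{BGKN})
\[1+\mathsf D=(1+y)e^{\mathsf S},\qquad
\mathsf S=(\mathsf D-\mathsf S)\,z\,\mathsf D.\]
Then $\mathsf S=z\mathsf D^2/(1+z\mathsf D)$. Since $z>5/3$, we obtain
\begin{equation}\label{eq:psi}
\psi(\mathsf D)\le-\log(1+y),\qquad\text{where}\quad
\psi(t)=\frac{5t^2}{3+5t}-\log(1+t).
\end{equation}
The derivative $\psi'(t)=\frac t{1+t}-\frac9{(3+5t)^2}$ is increasing, with
$\psi'(\frac25)<0$ and $\psi'(\frac12)=\frac{13}{363}$. So $\psi$ attains its
minimum in $[\frac25,\frac12]$, and the tangent at $\frac12$ gives
\[\min_{t\ge0}\psi(t)\ge\frac5{22}-\frac{13}{3630}-\log\frac32>-\log\frac65.\]
The last step uses $\frac5{22}-\frac{13}{3630}>0.2236$ and $\log\frac54<0.2232$.
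For $y$ close to $1/5$ this contradicts \eqref{eq:psi}. Hence $\mathsf D=\infty$.

Finally, attach a rooted tree at each internal vertex of a network, which accounts
for the weight $z$, and root the graph at the first pole. This gives a rooted
graph of treewidth at most $2$ with a marked second pole. Each marked graph arises
at most once, because the network is the union of the simple paths between the
poles. The second form of \eqref{eq:egf} now yields
$\sum_\ell(\ell+1)c_\ell x^\ell\ge w^2\mathsf D=\infty$. Thus $x_{2,0}\le x<1/6$.

\paragraph{Part (iii).}
Let $\Gamma_r(x)$ be the generating function of tree patterns with $K=0$ and height
at most $r$. Such a pattern is a root label together with a multiset of branches.
So $\Gamma_0(x)=1/(1-x)$ and
\[\Gamma_{r+1}(x)=\frac1{1-x}\exp\Big(\sum_{j\ge1}\frac{x^j\,\Gamma_r(x^j)}{j(1-x^j)}\Big).\]
For $x$ slightly above $1/5$ we have $\sum_j x^j/(j(1-x^j))<0.28$ and
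$e^{0.84}/(1-x)<3$. By induction, $\Gamma_r\le3$ on $[0,x]$ for every $r$. Hence
$x_{1,0}>1/5$.\qed

\subsection{Proof for the model without the diagonal}\label{sec:nodiag}

\begin{proof}[Proof of Theorem~\ref{thm:nodiag}]
By Appendix~\ref{app:noise} we may again assume $\sigma=\bar\sigma>0$. Use the
family from case (a), whose signatures involve no diagonal entries.
Lemma~\ref{lem:dom} applies unchanged.

Draw independent uniform sets $U,V\subset[n]$ of size $\lceil\sqrt n\log n\rceil$.
They contain a matched pair with probability at least $1-e^{-\log^2n}$. For
$p\in U$ and $q\in V$, let rows $p$ and $q$ play the part of the diagonals:
\[S^\pm(p)=\{u\ne p:\pm a_{pu}\ge\tau\},\qquad
T^\pm(q)=\{v\ne q:\pm b_{qv}\ge\tau\}.\]
Run Step 2 once for each $p$ and once for each $q$, at cost $n^{1+o(1)}$ each. Run
Step 3 for each pair $(p,q)$, at cost $n^{o(1)}$ each, to obtain sets $\cR(p,q)$.
Select the pair with the largest set.

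For $p=q$, the proof of Lemma~\ref{lem:lists} applies to the $n-1$ pairs
$(a_{pu},b_{pu})$. In particular, all lists have size at most $N$, which justifies
the costs above. As in Section~\ref{sec:outline}, $\cR(p,p)$ has the form required
in Lemma~\ref{lem:round} and has at least $e^\Lambda$ elements.

For $p\ne q$, the entries $a_{pu},b_{qu}$ with $u\notin\{p,q\}$ are all
independent. The size of the intersection of a list of $p$ with a list of $q$ is
then binomial with mean at most $n^{-\rho+o(1)}$. With overwhelming probability,
all these intersections have at most $\log n$ elements. Lemma~\ref{lem:dom}(ii)
gives $|\cR(p,q)|\le\log n+\log^2n<e^\Lambda$.

So the selected pair is a matched pair. Conditioning on row $p$ in place of the
diagonal, the proof of Lemma~\ref{lem:round} matches all remaining vertices in
time $n^{1+o(1)}$. Unobserved diagonal entries may be given any sign in Step 4,
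since that proof discards the terms containing them. The total time is
$n^{3/2+o(1)}$.
\end{proof}

\section{Conclusion}

We have shown that the Gaussian Wigner model can be solved exactly in almost
linear time at noise levels far above $1/\log n$, and in nearly quadratic time well
beyond Otter's threshold. The results are asymptotic. The factors $n^{o(1)}$ are
large, and we do not claim that the method competes with GRAMPA at practical sizes.

Apart from the trivial bound in case (a), we prove no lower bounds on the running
time. We do not know whether time $n^{2-\Omega(1)}$ is possible at some constant
$\sigma$, or whether the order $\sigma^2\log\sigma^2$ of the exponent in case (d)
can be reduced.

\appendix

\section{Concentration inequalities}\label{app:conc}

Let $Y$ be a nonzero polynomial of degree at most $r$ in jointly Gaussian
variables. Hypercontractivity \cite[Chapter 5]{Jan} states that
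\begin{equation}\label{eq:hyper}
\|Y\|_p\le(p-1)^{r/2}\|Y\|_2\qquad\text{for }p\ge2,
\end{equation}
where $\|Y\|_p=(\E|Y|^p)^{1/p}$. Markov's inequality with $p=\log^2n$ gives
\begin{equation}\label{eq:tail}
\p\big\{|Y|>e(\log n)^r\|Y\|_2\big\}\le e^{-\log^2n}.
\end{equation}
We also use two Chernoff bounds and a union bound, in the following form.

\begin{lemma}\label{lem:binom}
Let $Y$ be binomial. If $\E Y\le m$, then $\p\{Y\ge2m\}\le e^{-m/3}$, and
$\p\{Y\ge j\}\le m^j$ for each integer $j\ge1$. If $\E Y\ge2m$, then
$\p\{Y\le m\}\le e^{-m/4}$.
\end{lemma}

\section{Unknown noise level}\label{app:noise}

Suppose that an algorithm succeeds with overwhelming probability when
$\sigma=\bar\sigma$, and that it always reads at most $Q$ entries of $B$. For
constant $\bar\sigma$ take $Q=n^2$. In Theorems~\ref{thm:main}(a) and
\ref{thm:nodiag}, first increase $\bar\sigma$ to at least $1/\log n$, and take
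$Q\in[n,n^{1.6}]$ to be the time bound. We adapt the algorithm to all
$\sigma\le\bar\sigma$ at extra cost $Qn^{o(1)}$.

Put $\delta=\bar\sigma^2/\sqrt Q$. The entries of $\sqrt nB$ above the diagonal
are independent $N(0,1+\sigma^2)$. Average the squares of
$\min\{\binom n2,\lceil\delta^{-2}\rceil\}$ of them, subtract $1$, and round to the
nearest point $\hat s$ of $\delta\mathbb Z\cap[0,\bar\sigma^2]$. By the
chi-squared tail bound, for each $D$ there is a constant $C$ such that
$|\hat s-\sigma^2|\le C\delta\sqrt{\log n}$ with probability at least $1-n^{-D}$.
Run the algorithm on $A$ and $B+\sqrt{\bar\sigma^2-\hat s}\,Z'$, where $Z'$ is an
independent GOE matrix whose entries are sampled when first needed.

By a union bound, it suffices to treat each of the $O(\sqrt{\log n})$ fixed grid
values $s$ in this range in place of $\hat s$. For fixed $s$, the new input follows
\eqref{eq:model} with squared noise level $\bar\sigma^2(1+\eta)$, where
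$|\eta|\le C\sqrt{(\log n)/Q}$. Compare this with the model at level $\bar\sigma$,
with the same $\pi^*$. Given $A$, the algorithm's random choices and the entries
read so far, each new entry is Gaussian. It has the same mean in the two models,
and the ratio of its variances is $1+\eta$. Its likelihood ratio therefore has
conditional second moment $(1-\eta^2)^{-1/2}$ under the model at level
$\bar\sigma$.

The likelihood ratio of the whole run thus has second moment at most
$(1-\eta^2)^{-Q/2}\le n^{C^2}$. By the Cauchy--Schwarz inequality, the failure
probability is at most $n^{C^2/2}$ times the square root of the failure
probability at level $\bar\sigma$. This is smaller than every power of $1/n$. Since
$D$ was arbitrary, the adapted algorithm succeeds with overwhelming probability.

\end{document}
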